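# The Sample Complexity of Adversarial Metric Learning for Nearest Neighbors: Exact versus Triplet-Wise Attacks

Claude

*Autonomous unpublished manuscript*

**Abstract.** Adversarial metric learning aims to make a nearest neighbor classifier robust, but its existing generalization bounds concern losses on independent pairs or triplets. We bound the adversarial error of the classifier itself, when one sample both trains the metric and supplies the neighbors. For $P$ encoded categorical features, of which $\varepsilon$ may be perturbed, the leave-one-out adversarial error generalizes over all Mahalanobis distances from $\tilde O(P^2\varepsilon^2)$ instances. For $\log P\lesssim\varepsilon\lesssim P$, lower bounds match both the fast and the square-root rate up to logarithmic factors. A metric with $P^2$ entries can therefore overfit nearly $P^4$ binary instances. In contrast, if each triplet is attacked separately, $\tilde O(P^2)$ instances suffice to control the same adversarial error, for every $\varepsilon$. The triplet-wise relaxation thus has a statistical advantage as well as a computational one. The upper bounds follow from a new Hoeffding-type inequality for leave-one-out losses whose errors have short certificates. The lower bounds store an error-correcting checksum of the sample in the metric.

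**Keywords:** Metric learning · Categorical data · Adversarial training · Sample complexity.

## 1 Introduction

The accuracy of the $k$-nearest neighbors ($k$NN) classifier depends on its distance, which is often learned from the training set [16]. Categorical features add a difficulty, because an instance could easily have been recorded at a neighboring level. Yang et al. [18] model this ambiguity by an adversary who changes at most $\varepsilon$ encoded features. Their method, MLadv, trains a Mahalanobis distance against the worst perturbation of each triplet. From a bound on the expected triplet loss, they conclude that adversarial training with an elementwise 1-norm regularizer needs about as many instances as standard training.

The purpose of such training is a robust classifier, and it is natural to ask whether the same conclusion holds for the classifier. Three obstacles stand in the way. First, every training instance is also a potential neighbor of the others, so the training losses are dependent. Second, the metric is selected using those same losses. Third, the adversarial loss is not local. A clean prediction involves $k$ neighbors, whereas the perturbations of a single instance can together involve the whole sample.

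This paper answers the question, and the answer depends on how the training instances are attacked. Firstly, we prove a distribution-free bound for the exact attack, uniformly over all Mahalanobis distances. Its sample complexity is quadratic in $\varepsilon$. Secondly, we show that the triplet-wise attack controls the same test error with no dependence on $\varepsilon$ and no regularizer. Thirdly, we prove that the quadratic dependence for the exact attack is necessary. Table 1 summarizes the results.

Table 1: Instances needed for the training criterion to control the test error over all metrics, for fixed $k$ and a small fixed accuracy.

| Training criterion | Test error | Instances | Source |
|---|---|---|---|
| Leave-one-out, no attack | clean | $\tilde O(P^2)$ | Theorem 1 |
| Separate validation set, exact attack | adversarial | $\tilde O(P^2\varepsilon)$ | VC theory, cf. [1] |
| Leave-one-out, exact attack | adversarial | $\tilde\Theta(P^2\varepsilon^2)$ | Theorems 1 and 3 |
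| Leave-one-out, triplet-wise attack | adversarial | $\tilde O(P^2)$ | Theorem 2 |

## 2 Related Work

This section reviews the closest generalization results and the sources of our techniques.

*Generalization of metric learning.* Cao et al. [5] bound pairwise risks, and adversarial pairwise or triplet risks are treated in [17, 18, 19]. These results do not bound the error of the resulting $k$NN classifier. Wang et al. [14] formulate robust metric learning through leave-one-out robustness. They then replace the exact attack by a triplet-wise certificate to make training tractable. Our two criteria are the zero-one versions of their two formulations, with the perturbation set of [18].

*Adversarial and leave-one-out bounds.* For a fixed class of VC dimension $d$ and $N$ perturbations per instance, the adversarial loss class has VC dimension $O(d\log N)$ [1]. Recent learners remove the dependence on $N$ [8, 10], but do not analyze leave-one-out selection of a metric. The classical exponential inequality for the leave-one-out $k$NN error, due to Devroye and Wagner, contains a constant exponential in the dimension [7, Ch. 24]. Bax et al. [4] obtain a dimension-free inequality for a different estimator. Both inequalities concern a fixed metric and rely on the locality of the clean loss.

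*Techniques.* Lemma 1 extends the satisfiability coding lemma of Paturi, Pudlák and Zane [11] and uses their random-order argument. Lemma 2 combines it with a pairing argument in the spirit of Chatterjee [6]. The closest statements we know concern predicting one bit of a high-entropy string from the other bits [9, 13]. Viola's bound [13] covers general constant-depth circuits, with exponent five in the prediction advantage. Lemma 2 gives exponent two for disjunctions of short conjunctions, which is what a square-root rate requires. Our lower bounds use checksums in the style of Varshamov and Tenengolts [12], and the idea of extracting many bits from one parameter [3].

## 3 Methodology

We first define the two training criteria, then explain their geometry, and finally state the bounds.

### 3.1 Preliminaries

Let $S=(z_1,\dots,z_n)$ be an i.i.d. sample, where $z_i=(x_i,y_i)\in\mathcal X\times\mathcal Y$, $\mathcal X\subseteq\mathbb Z^P$, $P\ge2$, and $\mathcal Y$ is finite. This covers both integer and binary encodings of categorical features. We write $S^{-i}$ for $S$ without $z_i$. Repeated instances are counted separately.

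For a positive semidefinite (PSD) matrix $M\in\mathbb S_+^P$, let $d_M^2(x,x')=(x-x')^TM(x-x')$. Fix an odd $k<n$ and put $h=(k+1)/2$. The $k$NN classifier breaks distance ties by sample index and voting ties by a fixed order on the labels.

Following [18], and including the zero perturbation, we set
$$\Delta=\{\delta\in\{-1,0,1\}^P:\|\delta\|_1\le\varepsilon\},\qquad \varepsilon\in\{0,\dots,P\}.$$
The adversary replaces $x$ by a *query* $q\in U(x)$. We allow any $U$ with
$$(x+\Delta)\cap\mathcal X\subseteq U(x)\subseteq x+\Delta,$$
so queries may or may not be required to lie in $\mathcal X$. Let $N=\max_x|U(x)|\le(2P+1)^\varepsilon$. Throughout, $C$ and $c_0$ denote positive absolute constants.

### 3.2 Exact and Triplet-Wise Adversarial Training

For $z=(x,y)$ and a reference set $T$, let $\ell_M(z;T)=1$ if the $k$NN classifier given by $M$ and $T$ assigns some $q\in U(x)$ a label other than $y$. Otherwise let $\ell_M(z;T)=0$. The adversarial error of the trained classifier and the *exact criterion* are
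$$R(M)=\mathbb E_z\,\ell_M(z;S),\qquad R_n(M)=\frac1n\sum_{i=1}^n\ell_M(z_i;S^{-i}).\tag{1}$$

For the second criterion, say that $u$ *dominates* $v$ at $x$ if $d_M^2(x+\delta,u)<d_M^2(x+\delta,v)$ for all $\delta\in\Delta$. The difference of the two sides is affine in $\delta$. Hence, as computed in [18], domination is equivalent to
$$d_M^2(x,v)-d_M^2(x,u)>2\|M(v-u)\|_{1,[\varepsilon]},\tag{2}$$
where $\|\cdot\|_{1,[\varepsilon]}$ sums the $\varepsilon$ largest absolute entries.

An *impostor* of $(x,y)$ is a point of $T$ with a label other than $y$. It is *shielded* if at least $h$ points of $T$ with label $y$ dominate it at $x$. As in [14], let $\ell^{\rm tri}_M(z;T)$ indicate that at least $h$ impostors are unshielded. The *triplet-wise criterion* is
$$R_n^{\rm tri}(M)=\frac1n\sum_{i=1}^n\ell^{\rm tri}_M(z_i;S^{-i}).$$

The two losses satisfy
$$\ell_M\le\ell_M^{\rm tri}.\tag{3}$$
To see this, suppose $\ell_M^{\rm tri}(z;T)=0$ and take any query. If one of its $k$ neighbors is a shielded impostor, then $h$ points with label $y$ are also neighbors. Otherwise at most $h-1$ neighbors are impostors. In both cases $y$ has a majority.

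### 3.3 Geometric Interpretation

The triplet-wise criterion examines one separating hyperplane at a time. For $k=1$, the exact criterion asks whether a query lies in the Voronoi cell of an impostor. This is an integer feasibility problem whose constraints come from the training instances.

The following informal picture shows how such a problem can overfit. Consider about $\varepsilon$ rare instances of one class, and let $E$ be the set of those absent from the sample. We arrange that an attack on a rare instance must spell out a set of absent instances that includes the attacked one. The set must also have the size and the checksum of $E$, which are stored in $M$.

Every unseen instance can then be attacked by spelling out $E$. When a training instance is left out, an attack on it must exchange it for a member of $E$, and this changes the checksum. Thus $O(\log\varepsilon)$ bits hide about $\varepsilon$ errors. The adversary can also be made to decode about $\varepsilon$ bits from a single entry of $M$. These two effects give the two factors of $\varepsilon$.

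### 3.4 Theoretical Analysis

**Theorem 1.** *Let $0<\eta<1$, $L=\ln(nN)\le\ln n+\varepsilon\ln(2P+1)$, and*
$$D=(k+L)\big(P^2L+\ln(1/\eta)\big).$$
*For every distribution, with probability at least $1-\eta$, all $M\in\mathbb S_+^P$ satisfy*
$$R(M)\le R_n(M)+C\sqrt{\frac{R_n(M)D}{n}}+\frac{CD}{n}.\tag{4}$$

**Theorem 2.** *Let $0<\eta<1$ and*
$$D^{\rm tri}=k(k+\ln n)\big(P^2\ln(nP)+\ln(1/\eta)\big).$$
*For every distribution and every $\varepsilon$, with probability at least $1-\eta$, all $M\in\mathbb S_+^P$ satisfy*
$$R(M)\le R^{\rm tri}_n(M)+C\sqrt{\frac{R^{\rm tri}_n(M)D^{\rm tri}}{n}}+\frac{CD^{\rm tri}}{n}.\tag{5}$$

**Theorem 3.** *Let $\mathcal X=\{0,1\}^P$, $|\mathcal Y|=2$, and $Ck\ln P\le\varepsilon\le P/50$.*

*(a) For every $n\ge\varepsilon$ there is a distribution under which, with probability at least $1-e^{-c_0\varepsilon}$, some $M\in\mathbb S_+^P$ satisfies*
$$R_n(M)=0,\qquad R(M)\ge c_0\min\Big\{1,\frac{P^2\varepsilon^2}{kn\ln\varepsilon}\Big\}.$$
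*On the same event, a fixed rank-one matrix $M^\circ$ has $R_n^{\rm tri}(M^\circ)=0$.*

*(b) If $k=1$ and $P^6\le n\le e^{\varepsilon/20}$, there is a distribution under which*
$$\mathbb E\sup_{M\in\mathbb S_+^P}\big(R(M)-R_n(M)\big)\ge\frac{c_0P\varepsilon}{\sqrt{n\ln\varepsilon}}.$$

Theorems 1 and 2 are proved in Appendices A and B, and Theorem 3 in Appendix C. Five remarks follow.

First, take $k$ and $\eta$ fixed, $\varepsilon$ as in Theorem 3, and $\ln n\le\varepsilon$. Then $D=O(P^2\varepsilon^2\ln^2P)$. Part (a) shows that this value is optimal in the last term of (4) up to a factor $O(\ln^3P)$. Part (b) shows the same for the square-root term when $k=1$.

Second, the two criteria are separated on a single distribution. In part (a), with high probability *every* minimizer of $R_n^{\rm tri}$ has adversarial error $\tilde O(P^2/n)$. Yet *some* global minimizer of $R_n$ has constant error for $n$ as large as $c_0P^2\varepsilon^2/(k\ln\varepsilon)$. A norm constraint does not exclude this minimizer, because rescaling $M$ leaves the classifier unchanged.

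Third, Theorem 2 applies to the output of MLadv. Form the triplets of $x_i$ from $k$ target neighbors and all impostors. If they all lie in the adversarially robust region of [18], they satisfy (2), so $\ell_M^{\rm tri}(z_i;S^{-i})=0$. The fraction of instances that have a triplet outside this region can therefore replace $R_n^{\rm tri}$ in (5).

Fourth, Theorem 1 gives an oracle inequality. Let $\hat M$ minimize $R_n$, and let $R^*=\inf_M\mathbb ER_n(M)$. This is the best expected adversarial error of a fixed metric with $n-1$ reference instances. Taking $\eta=1/n$ and using Jensen's inequality yields
$$\mathbb ER(\hat M)\le R^*+C\sqrt{R^*D/n}+CD/n.$$

Fifth, Theorem 3 concerns the exact criterion and is not a lower bound for all learners. Its matrices have very small margins, so it leaves room for better margin-based bounds. We do not claim that the dependence on $k$ is optimal.

## 4 Conclusions and Future Work

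We determined, up to logarithmic factors, how many instances the exact leave-one-out criterion needs in order to control the adversarial error of a learned $k$NN classifier. The answer is $P^2\varepsilon^2$, while the triplet-wise criterion needs only about $P^2$. The view of [18] that adversarial training costs few additional instances thus holds for the classifier under their triplet-wise attack, and fails under the exact attack. It remains open to find the optimal dependence on $k$, and the corresponding rate for exact attacks on continuous features.

## A An Inequality for Functions with Short Certificates

Let $\sigma$ be uniform on $\{-1,+1\}^n$, and let $\sigma^i$ be $\sigma$ with coordinate $i$ flipped. A function $f:\{-1,+1\}^n\to\{0,1\}$ has *width at most $w$* if, whenever $f(\sigma)=1$, the values of some set of at most $w$ coordinates of $\sigma$ force $f=1$. Such a set is a *certificate*. Nothing is required when $f(\sigma)=0$, and $f$ may depend on all coordinates. We assume $w\ge1$.

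The first lemma shows that few flips can turn on many functions at once.

**Lemma 1.** *Let $f_1,\dots,f_m$ have width at most $w$, and put $W=\sum_jf_j$. Let $d_i^+(\sigma)$ count the $j$ with $f_j(\sigma)=0$ and $f_j(\sigma^i)=1$. For every $\theta\ge0$,*
$$\mathbb E\exp\Big(\frac1{2w}\sum_{i=1}^n\big(1-e^{-\theta d_i^+}\big)-\theta W\Big)\le1.\tag{6}$$

*Proof.* Reveal the coordinates in an order $\pi$. For $a\in\{-1,+1\}$, let $u_i(a)$ count the functions that are not forced to equal 1 by the coordinates before $i$, but become forced when coordinate $i$ is set to $a$. Put
$$\mu_i=\tfrac12\big(e^{-\theta u_i(+1)}+e^{-\theta u_i(-1)}\big).$$
These quantities depend only on the coordinates before $i$. Successive conditioning therefore gives
$$\mathbb E\prod_i\frac{e^{-\theta u_i(\sigma_i)}}{\mu_i}=1.$$
We have $\sum_iu_i(\sigma_i)\le W$ and $-\ln\mu_i\ge1-\mu_i\ge\frac12(1-e^{-\theta u_i(-\sigma_i)})$. Hence
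$$\mathbb E\exp\Big(\frac12\sum_i\big(1-e^{-\theta u_i(-\sigma_i)}\big)-\theta W\Big)\le1.\tag{7}$$

Now fix $\sigma$ and $i$, and let $\pi$ be uniformly random. For each of the $d=d_i^+(\sigma)$ functions turned on by the flip, choose a certificate at $\sigma^i$. This certificate contains $i$, because the function vanishes at $\sigma$. If $i$ is revealed last among its coordinates, the function is counted in $u_i(-\sigma_i)$.

The number $u'$ of functions for which this happens satisfies $0\le u'\le d$ and $\mathbb E_\pi u'\ge d/w$. Since $1-e^{-\theta u}$ lies above its chord on $[0,d]$,
$$\mathbb E_\pi\big(1-e^{-\theta u_i(-\sigma_i)}\big)\ge\frac{1-e^{-\theta d}}w.$$
Averaging (7) over $\pi$ and applying Jensen's inequality proves (6). ∎

**Lemma 2.** *For each $i\in[n]$, let $f_{i,+}$ and $f_{i,-}$ have width at most $w$ and not depend on $\sigma_i$. Put*
$$Z=\sum_i\sigma_i(f_{i,+}-f_{i,-}),\qquad W=\sum_i(f_{i,+}+f_{i,-}).\tag{8}$$
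*Then $\mathbb E\exp(\lambda Z-8w\lambda^2W)\le1$ for $0\le\lambda\le1/(8w)$.*

*Proof.* Write $F=\lambda Z-8w\lambda^2W$ and $g_i=f_{i,+}-f_{i,-}$. Let $\nu$ be the probability measure proportional to $e^F$, and let $\mathrm{KL}$ be its relative entropy with respect to the uniform measure. Then $\ln\mathbb Ee^F=\mathbb E_\nu F-\mathrm{KL}$.

Since $g_i(\sigma^i)=g_i(\sigma)$ and $|g_i|\le1$,
$$\mathbb E_\nu[\sigma_ig_i]=\frac12\sum_\sigma\big(\nu(\sigma)-\nu(\sigma^i)\big)\sigma_ig_i(\sigma)\le\mathbb E_\nu\big[1-e^{F(\sigma^i)-F(\sigma)}\big]_+.$$
Among the $2n$ functions, let $d_i^+$ count those turned on by flipping $i$, and let $d_i^-$ count those turned off. As $8w\lambda^2\le\lambda$,
$$F(\sigma)-F(\sigma^i)\le2\lambda\big(|g_i|+d_i^-+d_i^+\big).$$
Clearly $\sum_i|g_i|\le W$. A function equal to 1 can be turned off only by flipping a coordinate of its certificate, so $\sum_id_i^-\le wW$. Using $1-e^{-a-b}\le a+(1-e^{-b})$ for $a,b\ge0$, we obtain
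$$\mathbb E_\nu Z\le4w\lambda\,\mathbb E_\nu W+\mathbb E_\nu\sum_i\big(1-e^{-2\lambda d_i^+}\big).$$

Apply the entropy inequality $\mathbb E_\nu\Phi\le\mathrm{KL}+\ln\mathbb Ee^\Phi$ to the exponent of (6) with $\theta=2\lambda$. It bounds the last term by $2w(\mathrm{KL}+2\lambda\mathbb E_\nu W)$. Thus $\mathbb E_\nu Z\le8w\lambda\mathbb E_\nu W+2w\,\mathrm{KL}$, and
$$\ln\mathbb Ee^F=\lambda\mathbb E_\nu Z-8w\lambda^2\mathbb E_\nu W-\mathrm{KL}\le(2w\lambda-1)\mathrm{KL}\le0.\qquad∎$$

## B Proof of the Generalization Bounds

Fix a *pool* of $2n$ indexed points, arranged in pairs $(z_{i,+},z_{i,-})$. A sign vector selects the training set $S_\sigma=(z_{i,-\sigma_i})_{i\le n}$. Call the sets $S_\sigma^{-i}$ *admissible*. For a binary loss $\ell$, put
$$f_{i,\pm}(\sigma)=\ell(z_{i,\pm};S_\sigma^{-i}),$$
and define $Z$ and $W$ by (8).

The loss has *$(Q,r)$-witnesses* if there is a family $\mathcal O$ of at most $Q$ subsets of the pool with the following property. Whenever $z$ is in the pool, $T$ is admissible and $\ell(z;T)=1$, some $\Omega\in\mathcal O$ satisfies:

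- $|T\cap\Omega|\le r$;
- $\ell(z;T')=1$ for every admissible $T'$ with $T'\cap\Omega=T\cap\Omega$.

A witness may be large, so Lemma 2 does not apply directly. The next lemma deals with large witnesses by conditioning on a few pairs.

**Lemma 3.** *Suppose $\ell$ has $(Q,r)$-witnesses, and let $w=3(r+3+\lceil\log_2Q\rceil)$. Then $\mathbb E\exp(\lambda Z-8w\lambda^2W)\le2$ for $0\le\lambda\le1/(8w)$.*

*Proof.* Order $\mathcal O$ arbitrarily. Given $\sigma$, start with $I=\emptyset$. As long as some $\Omega\in\mathcal O$ has $|S_\sigma\cap\Omega|\le r+1$ and meets at least $w$ pairs outside $I$, take the first such $\Omega$ and add the first $w$ of those pairs to $I$. The *terminal subcube* of $\sigma$ consists of the sign vectors that agree with $\sigma$ on the final $I$.

In each round, the earlier rounds and the choice of $\Omega$ determine the $w$ new pairs. Under uniform signs, each of these pairs independently places its training point in $\Omega$ with probability at least $1/2$. The number $B$ of pairs that do so satisfies
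$$\Pr(B\le r+1)\le2^{r+1}\mathbb E2^{-B}\le2^{r+1}(3/4)^w\le\frac1{4Q}.$$
There are at most $Q$ choices of $\Omega$ per round. Consequently, the probabilities of the distinct terminal subcubes with $t$ rounds sum to at most $4^{-t}$.

Fix such a subcube $\mathcal C$. For $i\notin I$, let $f^{\mathcal C}_{i,\pm}(\sigma)=1$ exactly when the restriction of $f_{i,\pm}$ to $\mathcal C$ has a certificate at $\sigma$ with at most $w$ free coordinates. This function has width at most $w$ and does not depend on $\sigma_i$.

If $\mathcal C$ is the terminal subcube of $\sigma$, then $f^{\mathcal C}_{i,\pm}(\sigma)=f_{i,\pm}(\sigma)$. Indeed, a witness for $f_{i,\pm}(\sigma)=1$ contains at most $r+1$ points of $S_\sigma$. It therefore meets fewer than $w$ free pairs, and these pairs form a certificate.

The terms with $i\in I$ contribute at most $\lambda wt\le t/8$ to the exponent. Applying Lemma 2 to the functions $f^{\mathcal C}_{i,\pm}$ on each subcube gives
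$$\mathbb E\exp(\lambda Z-8w\lambda^2W)\le\sum_{t\ge0}4^{-t}e^{t/8}<2.\qquad∎$$

*Proof of Theorems 1 and 2.*

Step 1: We construct witnesses for a fixed pool and a fixed $M$.

For $\ell_M$, take a misclassified query and sort the pool by distance to it, then by index, then by sign. Let $\Omega$ be the initial segment ending at the $k$th point of $T$. Any $T'$ with the same intersection with $\Omega$ has the same $k$ neighbors. There are at most $2nN$ queries, so we may take $r=k$ and $Q=4n^2N$. This gives $w=O(k+L)$.

For $\ell_M^{\rm tri}$, take $h$ unshielded impostors of $z=(x,y)$ in $T$. Let $\Omega$ consist of them and all pool points with label $y$ that dominate one of them at $x$. Then $|T\cap\Omega|\le h+h(h-1)=h^2$, and the same impostors are unshielded in $T'$. We may take $r=h^2$ and $Q=(2n)^{h+1}$. This gives $w=O(k(k+\ln n))$.

Step 2: We bound the number $G$ of distinct systems $(f_{i,\pm})$ as $M$ varies.

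A collection of $m$ affine functions on $\mathbb R^d$ has at most $(2m+1)^d$ sign patterns, zero signs included. This follows from the usual recursion $\phi(m,d)\le\phi(m-1,d)+2\phi(m-1,d-1)$.

The loss $\ell_M$ is determined by the signs of at most $8n^3N$ linear forms $M\mapsto d_M^2(q,u)-d_M^2(q,v)$. Hence $\ln G=O(P^2L)$.

For $\ell_M^{\rm tri}$, first fix the signs of the at most $8n^2P^2$ forms $(M(v-u))_a\pm(M(v-u))_b$, including those with $a=b$. They determine the signs of the entries of each $M(v-u)$ and the order of their absolute values. Each of the at most $8n^3$ conditions (2) then becomes linear in $M$. Hence
$$G\le(16n^2P^2+1)^{P^2}(16n^3+1)^{P^2},\qquad\ln G=O(P^2\ln(nP)).$$

Step 3: We symmetrize.

For either loss, let $\hat R(M)$ be its leave-one-out average, and put
$$\bar R(M)=\frac1n\sum_i\mathbb E_z\ell(z;S^{-i}).$$
Draw the pool i.i.d. and $\sigma$ independently. Then $S=S_\sigma$ and $(z_i')_i=(z_{i,\sigma_i})_i$ are independent samples. For $0<\gamma\le1/2$ and $\lambda=\gamma/(8w)$,
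$$\lambda Z-8w\lambda^2W=\lambda\Big((1-\gamma)\sum_i\ell(z_i';S^{-i})-(1+\gamma)n\hat R(M)\Big).$$
By Lemma 3 and Step 2, the supremum over $M$ of the exponential of this quantity has expectation at most $2G$. Jensen's inequality in the second sample gives
$$\mathbb E\exp\Big(\frac{\gamma n}{8w}\sup_M\big((1-\gamma)\bar R(M)-(1+\gamma)\hat R(M)\big)\Big)\le2G.$$

Let $H=\ln(2Gn/\eta)$. Apply Markov's inequality and a union bound over $\gamma\in\{2^{-1},\dots,2^{-n}\}$. With probability at least $1-\eta$, for all $M$ and all these $\gamma$,
$$\bar R(M)\le(1+4\gamma)\hat R(M)+\frac{16wH}{\gamma n}.$$
Choose $\gamma$ within a factor of two of $\min\{1/2,\sqrt{wH/(n\hat R(M))}\}$, with $\gamma=1/2$ if $\hat R(M)=0$. Then
$$\bar R(M)\le\hat R(M)+C\sqrt{\hat R(M)wH/n}+CwH/n.\tag{9}$$

Step 4: We restore the deleted instance.

If $\ell_M(z;S)=1$, fix a misclassified query. It remains misclassified after deleting any point other than its $k$ neighbors. Therefore
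$$\ell_M(z;S)\le\frac1n\sum_i\ell_M(z;S^{-i})+\frac kn.$$
Together with (3), this gives $R(M)\le\bar R(M)+k/n$ for either loss. By Steps 1 and 2, $wH=O(D)$ for the exact loss and $wH=O(D^{\rm tri})$ for the triplet-wise loss. Both theorems now follow from (9). ∎

*Remark.* Theorem 2 also holds when $\Delta$ is an $\ell_\infty$ or $\ell_2$ ball of any radius $\rho$; the latter is the perturbation set of [14]. Only Step 2 needs attention. In the first case the norm in (2) becomes $\rho\|\cdot\|_1$, and the count is unchanged. In the second it becomes $\rho\|\cdot\|_2$, so each condition is decided by the signs of a linear and a quadratic polynomial. We then use the fact that $m$ such polynomials in $d$ variables have at most $(Cm)^d$ sign patterns [15].

## C Proof of the Lower Bounds

Put $p=\lfloor P/10\rfloor$. Taking the constant in Theorem 3 large, we may assume that $\varepsilon$ exceeds any given absolute constant. We also have $\varepsilon\le p/4$.

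### C.1 Encoding Linear Equations in the Metric

Fix $1\le s\le\varepsilon$. Reserve the following disjoint groups of coordinates:

- $p$ *identity* coordinates and $p$ *work* coordinates;
- one special coordinate $*$;
- $5p+2$ *tag* coordinates, named $\varphi_j,\ g_i^\pm,\ \rho_r^\pm$ for $i,j,r\in[p]$, and $o_1,o_2$;
- three sets $K_1,K_2,K_3$ of *marker* coordinates, of sizes $4$, $2s$ and $4\varepsilon+4$.

These number at most $7p+6\varepsilon+11\le P$.

Fix a family of $s$-element sets of work coordinates, called *cells*. Fix also a set of *blocks* $b\in\{0,1\}^p$, each with a *type* $(i,j,r)\in[p]^3$. A block of type $(i,j,r)$ contains the points below. Their identity coordinates equal $b$, and all other unlisted coordinates are zero.

| Point | Label | Coordinates equal to one |
|---|---|---|
| cell point $x_{b,c}$, for each cell $c$ | positive | $c,\ K_1,\ \varphi_j$ |
| anchors $a_b^+$ and $a_b^-$ | positive | $*,\ K_2,\ g_i^\pm,\ \rho_r^\pm$ |
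| anchor $a_b^0$ | negative | $*,\ K_2,\ K_3,\ o_1,\ o_2$ |

Suppose we are given integer linear systems $B_rv=\theta_{ij}$ in $v\in\mathbb Z^p$, all with the same number of rows. A *key* for $x_{b,c}$ is a solution $v$ of the system of its type such that $v-\mathbf 1_c$ is a zero-one vector with exactly $\varepsilon-1$ ones. We say that $v$ *hits* a cell point $x_{b,c'}$ of the same block if $\langle v,\mathbf 1_{c'}\rangle\ge s$.

**Lemma 4.** *For any such systems there is $M\in\mathbb S_+^P$ with the following properties, for every reference set $T$ that consists of the above points and contains at least $k$ copies of each anchor.*

1. *Every anchor has loss $\ell_M=0$.*
2. *If a cell point has loss 1, one of its keys hits fewer than $k$ points of $T$.*
3. *If a cell point has a zero-one key that hits no point of $T$, its loss is 1.*

*Proof.* Only $v\in\{0,1,2\}^p$ matters. Combining the rows with successive powers of a large integer turns each system into one equivalent integer equation $\langle\alpha_r,v\rangle=\vartheta_{ij}$.

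Let $u$ equal 1 on work coordinates, 2 on $*$, $1/2$ on markers, and 0 elsewhere. Define five quadratic forms in $y\in\mathbb R^P$:
$$Q_1=\langle u,y\rangle^2,\quad Q_2=\|y_{\rm id}\|^2,\quad Q_3=\|y_{\rm work}\|^2+(s-1)y_*^2,\quad Q_4=\|y_{\rm tag}\|^2,$$
$$Q_5=\sum_\pm\pm\Big(\sum_{i,j}\vartheta_{ij}\,y_{g_i^\pm}y_{\varphi_j}-\sum_ry_{\rho_r^\pm}\langle\alpha_r,y_{\rm work}\rangle\Big)-\frac12y_{o_1}^2.$$
Set $y^TMy=\sum_{l=1}^5\Lambda^{5-l}Q_l(y)$. Since $Q_5$ involves only work and tag coordinates, $M$ is PSD for large $\Lambda$. There are finitely many points and queries. For large $\Lambda$, distances are therefore compared lexicographically by $(Q_1,\dots,Q_5)$.

Call $\langle u,x\rangle$ the *height* of $x$. Positive points have height $s+2$, and negative points have height $s+2+2(\varepsilon+1)$. A perturbation changes the height by at most $\varepsilon+1$. Hence $Q_1$ classifies a query correctly unless its height is exactly midway between the two classes.

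To reach this height, a positive point must add one to $*$ and to $\varepsilon-1$ distinct work coordinates. A negative point must subtract such a vector. In both cases the identity and tag coordinates are unchanged, so $Q_2$ places all $k$ neighbors in the point's own block. Three cases remain.

*Positive anchor.* Its own copies tie with $a_b^0$ under $Q_3$ and are strictly closer under $Q_4$. All $k$ neighbors are positive.

*Negative anchor.* The work part of the query is $-v$ with $v\ge0$. The form $Q_3$ equals $\|v\|^2+s-1$ for the anchors, and is at least $\|v\|^2+s$ for the cell points. Among the anchors, $Q_4$ selects $a_b^0$. All $k$ neighbors are negative. This proves claim 1.

*Cell point.* Let $v$ be the work part of the query. The form $Q_3$ equals $\|v\|^2$ for the anchors. For $x_{b,c'}$ it equals
$$\|v\|^2+2\big(s-\langle v,\mathbf 1_{c'}\rangle\big)-1.$$
So the cell points hit by $v$ are strictly closer than the anchors, and the other cell points are strictly farther. The three anchors tie under $Q_4$. The form $Q_5$ equals $\pm(\langle\alpha_r,v\rangle-\vartheta_{ij})$ for $a_b^\pm$ and $-1/2$ for $a_b^0$.

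Thus $a_b^0$ is the unique closest anchor when $v$ is a key. When $v$ is not a key, a positive anchor is strictly closer than $a_b^0$. This proves claim 2. It also proves claim 3, because a zero-one key gives a query in $\{0,1\}^P$, which belongs to $U(x_{b,c})$. ∎

### C.2 Proof of Theorem 3(a)

Step 1: We choose a checksum.

Let $m=\lfloor\varepsilon/2\rfloor$ and $A=(2m+1)^{2k+2}$. Fewer than $A$ nonzero vectors $y\in\mathbb Z^m$ have $\|y\|_1\le2k+2$. Each of them is orthogonal to a uniform $\omega\in[A]^m$ with probability at most $1/A$. Fix an $\omega$ orthogonal to none of them, and define
$$\chi(v)=\sum_{c=1}^m\big((m+2)A+\omega_c\big)v_c.$$
For nonnegative integer vectors with entry sum at most $m+1$, the value $\chi(v)$ determines both $\sum_cv_c$ and $\langle\omega,v\rangle$. On zero-one vectors, $0\le\chi<2^\beta$ with $\beta=\lceil(2k+4)\log_2(2m+1)\rceil$. Put $d=\lfloor m/\beta\rfloor$. The assumption on $\varepsilon$ gives $d\ge1$.

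Step 2: We define the distribution.

Take $s=1$. Among the work coordinates, use $m$ as singleton cells, $d\beta$ as *scratch* coordinates and $\varepsilon$ as *filler*. Take $K=\min\{p^2d,\lfloor n/m\rfloor\}\le2^p$ blocks, with distinct types in $[p]\times[p]\times[d]$. Give each cell point mass $1/(2n)$. Divide the remaining mass, which is at least $1/2$, equally among the $3K$ anchors.

Each anchor has expected count at least $m/6$. The expected number of sampled cell points is $Km/2$. By Chernoff bounds, outside an event of probability at most
$$3p^3e^{-m/48}+e^{-Km/24}\le e^{-c_0\varepsilon},$$
every anchor occurs at least $m/12\ge k+1$ times, and at least $Km/4$ cell points do not occur. Assume this from now on. Lemma 4 then applies to $S$ and to every $S^{-i}$.

Step 3: We choose the metric.

Let $E_b$ be the set of cells $c$ for which $x_{b,c}$ is absent from $S$. Let $\Theta_{ij}<2^{d\beta}$ be the integer whose $r$th digit in base $2^\beta$ is $\chi(\mathbf 1_{E_b})$, where $b$ has type $(i,j,r)$. Unused digits are zero.

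Write $v_{\rm cell}$ for the cell part of $v$, and $v'_0,\dots,v'_{d\beta-1}$ for its scratch part. Apply Lemma 4 to the systems
$$\sum_{l<d\beta}2^lv'_l=\Theta_{ij},\qquad\chi(v_{\rm cell})-\sum_{l<\beta}2^lv'_{(r-1)\beta+l}=0.$$
The scratch entries of a key are zero or one. By uniqueness of binary expansions, every key in block $b$ satisfies
$$\chi(v_{\rm cell})=\chi(\mathbf 1_{E_b}).\tag{10}$$

Step 4: We compute the two errors.

Let $c\in E_b$. Take $v_{\rm cell}=\mathbf 1_{E_b}$ and write $\Theta_{ij}$ in the scratch coordinates. This adds at most $m-1+d\beta\le\varepsilon-1$ ones to $\mathbf 1_c$, and filler brings the number to exactly $\varepsilon-1$. The result is a zero-one key that hits nothing in $S$. Every absent cell point therefore has loss 1, and
$$R(M)\ge\frac{Km}{8n}\ge\frac{\min\{p^2dm,\,n/2\}}{8n}\ge c_0\min\Big\{1,\frac{P^2\varepsilon^2}{kn\ln\varepsilon}\Big\}.$$

Now suppose a training copy of $x_{b,c}$ has leave-one-out loss 1. It has a key $v$ that hits at most $k-1$ of the remaining points. Put $y=v_{\rm cell}-\mathbf 1_{E_b}$. Since $c\notin E_b$, we have $y_c\in\{1,2\}$. Every other positive entry of $y$ equals one and belongs to a sampled cell point hit by $v$. The positive entries thus sum to at most $k+1$.

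By (10), the entries of $y$ sum to zero and $\langle\omega,y\rangle=0$. Hence $0<\|y\|_1\le2k+2$, which contradicts the choice of $\omega$. The anchors also have loss zero, so $R_n(M)=0$.

Finally, take $M^\circ=\mathbf 1_{K_3}\mathbf 1_{K_3}^T$. The two classes project to $0$ and $4\varepsilon+4$, and a perturbation moves the projection by at most $\varepsilon$. Every point of the correct class dominates every impostor, so $R_n^{\rm tri}(M^\circ)=0$. ∎

### C.3 Proof of Theorem 3(b)

Step 1: We build blocks whose vulnerability can be switched on or off.

Choose $s$ so that $\Gamma=2^s\in[3\varepsilon,6\varepsilon)$. Put $t=\lfloor\varepsilon/(3s)\rfloor\ge2$, $d=\lfloor\varepsilon/3\rfloor$ and $m=t\Gamma$. Among the work coordinates, form $t$ *registers*, each consisting of $s$ pairs of coordinates. Reserve also $ts$ *quotient*, $d$ scratch and $\varepsilon$ filler coordinates. In total, fewer than $3\varepsilon\le p$ are used.

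A cell selects one coordinate from each pair of a single register, so there are $m$ cells. A *word* selects one cell from every register, and we identify it with its indicator vector. By Bertrand's postulate there is a prime $\Pi$ with
$$12(\Gamma/e)^{t-1}\le\Pi\le24(\Gamma/e)^{t-1}.$$
Let $\omega\in\{0,\dots,\Pi-1\}^{2ts}$ be a vector to be fixed in Step 2. A word $y$ is a *codeword* if $\Pi$ divides $\langle\omega,y\rangle$.

There are $V=p^2d$ types in $[p]\times[p]\times[d]$. Declare any subset of them *active*. Let $\Theta_{ij}<2^d$ be the integer whose $r$th bit records whether $(i,j,r)$ is active. Apply Lemma 4 to the systems that require each register pair to sum to one and
$$\langle\omega,v_{\rm reg}\rangle-\Pi\langle\mathbf 1,v_{\rm quot}\rangle=0,\qquad\sum_{l=1}^d2^{l-1}v'_l=\Theta_{ij},\qquad v'_r=1.$$

Inactive blocks have no keys. In an active block, every key for $x_{b,c}$ is zero-one, and its register part is a codeword containing $c$. The key hits exactly the cells of that word. Conversely, every codeword containing $c$ extends to a key, since at most $(ts-s)+(ts-1)+d\le\varepsilon-1$ added ones are needed before filling.

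Take $J=\lfloor n/(2Vm)\rfloor$ blocks of each type. This is possible because $VJ\le n\le2^p$. Moreover, $600Vm\Gamma\le2400p^2\varepsilon^4\le P^6\le n$, so
$$J\ge300\Gamma.\tag{11}$$
Give each cell point mass $1/n$, and divide the remaining mass equally among the anchors. There are at most $n$ anchors, each with expected count at least $m/3\ge2\varepsilon$. Let $\mathcal A$ be the event that all of them occur at least twice. A Chernoff bound gives $\Pr(\mathcal A^c)\le ne^{-\varepsilon/4}\le n^{-4}$.

Within one block, let $n_c$ be the number of training copies of cell point $c$. Let $\psi_c$ indicate that some codeword containing $c$ has count zero on all its other cells. Put
$$\xi_c=\mathbb 1[n_c=0]-\mathbb 1[n_c=1],\qquad X=\sum_c\xi_c\psi_c.$$
On $\mathcal A$, Lemma 4 with $k=1$ shows that an active block contributes exactly $X$ to $n(R(M)-R_n(M))$. An inactive block contributes zero.

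Step 2: We bound the variance of $X$ from below when the $n_c$ are independent Poisson variables of mean one.

Here $\mathbb E\xi_c=0$ and $\psi_c$ does not depend on $n_c$, so $\mathbb EX=0$. For $c\ne c'$, condition on all other counts. The conditional expectation of $\xi_c\psi_c\xi_{c'}\psi_{c'}$ is
$$e^{-2}\big(\psi_c|_{n_{c'}=0}-\psi_c|_{n_{c'}=1}\big)\big(\psi_{c'}|_{n_c=0}-\psi_{c'}|_{n_c=1}\big).$$
Each difference is zero or one, and $e^{-2}=\Pr(n_c=n_{c'}=0)$.

Call a word *vacant* if all its counts are zero. Both differences equal one if some vacant codeword contains $c$ and $c'$ and no other vacant codeword contains either cell. For fixed $c$ and $c'$, these events are disjoint for different words. Dropping the nonnegative diagonal terms and summing over ordered pairs gives
$$\mathbb EX^2\ge\sum_y\sum_{c\ne c'\in y}\Pr\big(y\text{ is a vacant codeword, and no other contains }c\text{ or }c'\big).\tag{12}$$

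Average (12) over a uniform $\omega$. A word $y$ is a vacant codeword with probability $e^{-t}/\Pi$. Distinct words are distinct zero-one vectors of equal weight, so any two are linearly independent modulo $\Pi$. Given that $y$ is a vacant codeword, the expected number of other vacant codewords through a fixed cell of $y$ is therefore at most
$$\frac{(1+\Gamma/e)^{t-1}}{\Pi}\le\frac{(1+e/\Gamma)^{t-1}}{12}\le\frac e{12}<\frac14.$$
By a union bound over the two cells, the average of the right side of (12) is at least
$$\frac{\Gamma^te^{-t}}\Pi\cdot\frac{t(t-1)}2\ge\frac{\Gamma t^2}{300}.$$
Fix an $\omega$ for which $\tau^2:=\mathbb EX^2\ge mt/300$.

Step 3: We activate the types whose leave-one-out error is optimistic.

Let $Y$ be the sum of $X$ over the $J$ blocks of one type. In the Poisson model, $\mathbb EY=0$ and $\mathbb EY^2=J\tau^2$. Since $|X|\le m$ and, by (11), $m^2\le J\tau^2$,
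$$\mathbb EY^4\le Jm^2\tau^2+3J^2\tau^4\le4J^2\tau^4.$$
Hölder's inequality gives $\mathbb E[Y]_+=\frac12\mathbb E|Y|\ge\sqrt J\tau/4$. The Paley–Zygmund inequality then gives
$$\Pr\big(Y\ge\sqrt J\tau/8\big)\ge1/64.$$

The total variation distance between $\mathrm{Bin}(n,\pi)$ and $\mathrm{Poisson}(n\pi)$ is at most $\pi$ [2]. The cell points of one type have total mass $\pi\le1/(2V)\le1/128$. Given their total count, the Poisson model and the actual sample allocate it in the same way. For the actual sample the probability above is therefore at least $1/128$, and $\mathbb E[Y]_+\ge\sqrt J\tau/1024$.

Given $S$, activate exactly the types with $Y>0$. On $\mathcal A$, the resulting metric satisfies
$$R(M)-R_n(M)=\frac1n\sum_{\text{types}}[Y]_+.$$
The right side is always at most 1, and the left side is always at least $-1$. Using $J\ge n/(4Vm)$, we conclude that
$$\mathbb E\sup_M\big(R(M)-R_n(M)\big)\ge\frac{V\sqrt J\tau}{1024\,n}-\frac2{n^4}\ge c_0\sqrt{\frac{Vt}n}.$$
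Since $Vt=p^2dt$ is at least a constant multiple of $P^2\varepsilon^2/\ln\varepsilon$, this proves the claim. ∎
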